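# Bayes-Optimal Seed Set Expansion via Fisherian Discriminants in the Power-Law Degree-Corrected Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Kloumann, Ugander and Kleinberg [15] derived personalized PageRank as the optimal geometric discriminant for seed set expansion in the stochastic block model (SBM). They also observed that Fisherian discriminants can rival belief propagation (BP). Ragain [20] carried this program to the degree-corrected model (DCSBM), since real networks have uneven degrees.

These works optimize within a class of scores, and even the benchmark, BP, is not optimal in general. The sparse SBM with many communities has a *hard phase*. There the exact posterior is informative, BP started from few seeds is not, and no efficient method is believed to close the gap [2, 3, 6].

This paper asks whether degree correction changes that picture: (i) can an efficient method match the exact posterior, (ii) can it do so at every signal strength and from very few seeds, and (iii) how uneven must the degrees be?

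My central result is that power-law degrees remove the hard phase entirely, even when their variance is finite and the model has a nontrivial detection threshold. Take any number of communities, and any symmetric or generic positive block matrix. If the power-law exponent is slightly above 3, then BP computes the posterior of a typical node, at every average degree and every seed density. When the seeds are a vanishing fraction of the nodes, a path-counting discriminant supplies the starting point. For $C$ symmetric, weakly separated communities, I also locate the exponent at which the hard phase returns: it is $3+(2+o(1))\log C/C$.

## 2 Related Work

**Optimality of belief propagation**

Decelle et al. [6] predicted when BP is optimal, and Kanade, Mossel and Schramm [13] studied the seeded problem. Optimality follows from uniqueness of the fixed point of a recursion on trees [1, 17].

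Yu and Polyanskiy [21] proved uniqueness at every signal strength for two symmetric communities. Chin and Sly [5] treated general block matrices at large signal strength. For $C$ symmetric communities on regular or Poisson trees, Gu and Polyanskiy [9] proved uniqueness when $b\lambda^2<C^{-2}$ or $b\lambda^2>1+O(\max\{\lambda,1/C\}\log C)$. Here $b$ is the branching number and $\lambda$ the second eigenvalue. Building on [19] and earlier work of Sly, they also showed that uniqueness fails at some parameters for every $C\ge4$. So the statement proved below is false without degree correction.

**The degree-corrected model**

The DCSBM is due to Karrer and Newman [14]. Gulikers, Lelarge and Massoulié [10, 11] found its detection threshold for two communities, under much lighter tails than those used here.

Heavy tails are known to smooth the first-order transition of the ferromagnetic Potts model [7, 8]. In the annealed model this persists for some exponents above 3 [8]. That analysis concerns a scalar equation, whereas the recursion here acts on probability measures.

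**Borrowed techniques**

I compare channels through $\chi^2$ forms, as in [16]. Comparing a monotone map with its derivative along rays goes back to Krasnosel'skii. The passage from trees to graphs follows [17, 18], the path scores follow [12], and the union bound in Section 6.2 follows [3]. The main new step is Lemma 3.

## 3 Preliminaries and Notation

**The power-law DCSBM**

There are $n$ nodes, with independent labels $c(x)\in\{1,\dots,C\}$ of law $\pi$. Independently, they have i.i.d. weights with $\Pr[\theta_x>s]=s^{1-\tau}$ for $s\ge1$. Put $\beta=\tau-3>0$ and $\bar\theta=\mathbb E\theta$.

The matrix $\omega$ is symmetric with positive entries, and $\sum_j\omega_{ij}\pi_j=1$, so degrees do not reveal labels. Undirected edges appear independently with probabilities
$$\min\{1,\rho_{xy}\,\omega_{c(x)c(y)}\},\qquad \rho_{xy}=\frac{d\,\theta_x\theta_y}{n\bar\theta}.$$
Each node is independently a *seed* with probability $\delta_n\to\delta$, and the labels of seeds are revealed. The parameters $\pi,\omega,d,\tau$ are fixed and known. We write $p_x$ for the posterior of $c(x)$ given the graph, the weights and the seeds.

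The neighborhood of a node converges to a random tree [4]. The root has $\mathrm{Poisson}(d\theta)$ children. Every other node has $\mathrm{Poisson}(d\Theta)$ children, where $\Pr[\Theta>s]=s^{-1-\beta}$ for $s\ge1$. Labels pass from parent to child through the reversible chain $M_{ij}=\omega_{ij}\pi_j$. The branching number is $b=d\,\mathbb E\Theta=d(1+\beta)/\beta$. Let $\lambda>0$ be the largest modulus of a nontrivial eigenvalue of $M$.

For $0<\gamma\le1/2$, call $(\pi,\omega)$ *$\gamma$-nondegenerate* if all $\pi_i,\omega_{ij}\ge\gamma$, all eigenvalues of $M$ have modulus at least $\gamma\lambda$, and one of the following holds.

* **(S)** $\pi$ is uniform and $\omega_{ij}$ depends only on whether $i=j$.
* **(G)** All nontrivial eigenvalues but one have modulus at most $(1-\gamma)\lambda$. The remaining eigenfunction $f$, normalized in $L^2(\pi)$, has $|f_i-f_j|\ge\gamma$ for $i\ne j$.

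For each $\pi$, almost every $\omega$ satisfies (G) for some $\gamma$. Shrinking $\omega-1$ by a scalar preserves $\gamma$, so $\lambda$ may be arbitrarily small. In Sections 3 and 4, the constants in $\lesssim$ and $O(\cdot)$ depend only on $\gamma$.

**Channels**

A *channel* $U$ is an observation whose law is $U_i$ when the label is $i$. We identify it with the law, under $U_\pi=\sum_i\pi_iU_i$, of the likelihood vector $\ell=(dU_i/dU_\pi)_i$. This is a probability measure with mean $\mathbf 1$ on $\{\ell\ge0:\pi\cdot\ell=1\}$. Channels form a convex, weakly compact set. Write $\mathsf 0$ for the uninformative channel and $\mathsf{Id}$ for the one that reveals the label.

A *message* is an observation through $U$ of a child's label. Its likelihood vector for the parent's label is $M\ell$, whose entries lie in $[\gamma,1/\gamma]$. We call $U$ *separating* if the $C$ conditional laws of a message are distinct.

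Let $P_s=P_s^U$ be the channel consisting of $\mathrm{Poisson}(sd)$ conditionally independent messages. One step of BP is the map
$$TU=\delta\,\mathsf{Id}+(1-\delta)\,\mathbb E P_\Theta .$$

**Fisherian discriminants**

For a prior $\nu$ and a contrast $u\in\mathbb R^C$ with $\sum_i u_i=0$, define
$$J_U(\nu,u)=\int\frac{(u\cdot\ell)^2}{\nu\cdot\ell}\,dU=\sup_X\frac{\big(\sum_iu_i\,\mathbb E[X\mid i]\big)^2}{\operatorname{Var}_\nu X}.$$
The supremum is over all scores $X$ computed from the observation, and the equality is Cauchy–Schwarz. Thus $J_U$ is the best Fisher ratio that any discriminant can achieve. It is also the variance of the posterior mean of the function $\xi_i=u_i/\nu_i$. It is affine in $U$, and $0=J_{\mathsf 0}\le J_U\le J_{\mathsf{Id}}$.

Let $\mathcal D=\{pM: p\text{ a probability vector}\}$. This is a compact neighborhood of $\pi$ in the simplex, and its elements have entries at least $\gamma^2$. A *form* is a continuous function $G(\nu,u)$, with $\nu\in\mathcal D$, that is quadratic in $u$. Inequalities between forms are pointwise. Put
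$$N(u)=\sum_i \frac{u_i^2}{\pi_i},\qquad \|G\|=\sup\frac{|G|}{N},\qquad \tilde G(p,u)=\lambda^{-2}G(pM,uM),\qquad Q_U=J_U(\pi,\cdot).$$
Note that $\tilde G$ is defined for every probability vector $p$. We have
$$\gamma^2N\le\tilde N\le N,\qquad Q_U\le Q_{\mathsf{Id}}=N,\qquad \gamma Q_U\le J_U\le Q_U/\gamma. \tag{1}$$
Forms that do not depend on $\nu$ are viewed as operators, self-adjoint with respect to $N$.

Expanding $J_U(\pi+\epsilon u,u)$ in $\epsilon$ gives all moments of the centered variable $u\cdot\ell$, so $J_U$ determines $U$. By compactness, $\|J_U-J_{U'}\|$ is a metric for the weak topology.

## 4 Theoretical Results

**Theorem 1 (Bayes optimality).** *For every $\gamma$ there is $\tau_0>3$ with the following property. Let $(\pi,\omega)$ be $\gamma$-nondegenerate, let $3<\tau\le\tau_0$ and $d>0$, and let $\delta_n\to\delta\in[0,1)$ with $n\delta_n\to\infty$. For every $\epsilon>0$, the polynomial-time algorithm of Section 5, with suitable constants, outputs $\hat p_x$ with*
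$$\limsup_{n\to\infty}\mathbb E|\hat p_x-p_x|^2\le\epsilon .$$
*If $\delta>0$, the algorithm is BP on a ball of bounded radius and does not use the weights. If $\delta=0$, then $p_x\to\pi$ in probability if and only if $b\lambda^2\le1$.*

This rests on a complete description of the tree recursion.

**Theorem 2 (Uniqueness).** *Under the same hypotheses on $\pi,\omega,\tau$ and $d$:*

(a) *If $\delta>0$, then $T$ has a unique fixed point $W$, and $T^kU\to W$ for every $U$.*

(b) *If $\delta=0$ and $b\lambda^2\le1$, then $T^kU\to\mathsf 0$ for every $U$.*

(c) *If $\delta=0$ and $b\lambda^2>1$, there is a separating $W$ such that $T^kU\to W$ for every separating $U$, uniformly on compact sets of such $U$.*

The proof has four lemmas. The first shows that, for power-law weights, $T$ and its derivative are given by the same integral. They differ by a factor $1+\beta$, which works against us, and by a boundary term, which works for us. The second estimates these terms. The third shows that the boundary term wins, so that fixed points are stable. The fourth lets us count stable fixed points by varying the seed density.

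### 4.1 Fisher ratios under belief propagation

Fix $U$ and put
$$a=(1-\delta)d\lambda^2,\qquad R=d\lambda^2\tilde J_U,\qquad R_\pi=R(\pi,\cdot).$$
Thus $R/d$ is the Fisher ratio of one message.

Given $(\nu,u)$, let $p$ be the random posterior after observing $P_s$ under the prior $\nu$. Let $v_i=p_i(\xi_i-p\cdot\xi)$, where $\xi=u/\nu$. Define
$$S_sH(\nu,u)=\mathbb E\,H(p,v),\qquad D_UG=a(1+\beta)\int_1^\infty s^{-1-\beta}\,S_s\tilde G\,ds .$$
Since $N(v)\lesssim N(u)$, the operator $D_U$ is bounded on forms. It preserves order.

**Lemma 1 (Differentiating BP).**

(a) $\frac{d}{ds}J_{P_s}=S_sR$.

(b) *With $U_r=(1-r)U+rU'$, we have $J_{TU'}-J_{TU}=\int_0^1D_{U_r}(J_{U'}-J_U)\,dr$. In particular, $J_U\le J_{U'}$ implies $J_{TU}\le J_{TU'}$.*

(c) *If $TU=U$, then*
$$J_U-D_UJ_U=\delta J_{\mathsf{Id}}+(1-\delta)\big[(1+\beta)J_{P_1}-\beta\,\mathbb EJ_{P_\Theta}\big]. \tag{2}$$

**Proof:** Posterior means of $\xi$ form a martingale. By orthogonality of its increments, one further message increases $J_{P_s}$ by $\mathbb E R(p,v)/d$. Differentiating in the Poisson mean $sd$ gives (a).

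The channel $P_s^{U_r}$ consists of $\mathrm{Poisson}(sd(1-r))$ messages from $U$ and $\mathrm{Poisson}(sdr)$ messages from $U'$. By the same argument, the derivative in $r$ of its Fisher ratio is $sd\lambda^2S_s(\tilde J_{U'}-\tilde J_U)$, with $S_s$ taken at $U_r$. Integrating against the density $(1+\beta)s^{-2-\beta}$ of $\Theta$ gives (b).

By (a), $\mathbb EJ_{P_\Theta}=J_{P_1}+\int_1^\infty s^{-1-\beta}S_sR\,ds$. Hence
$$D_UJ_U=(1-\delta)(1+\beta)(\mathbb EJ_{P_\Theta}-J_{P_1}).$$
Subtracting this from $J_U=\delta J_{\mathsf{Id}}+(1-\delta)\mathbb EJ_{P_\Theta}$ gives (c). ∎

For $U\neq\mathsf 0$, put
$$q=\|Q_U\|,\qquad t=d\lambda^2q,\qquad t_-=\min_{i\ne j}R_\pi(e_i-e_j).$$
A node of weight $s\ll1/t$ adds its messages almost linearly. A node of weight $s\gg1/t_-$ learns its label.

**Lemma 2 (Light nodes and hubs).** *For all $s>0$:*

(a) *$|J_{P_s}-sR|\lesssim(st)^2N$. Also $|S_sH-H|\lesssim st\,N$ for every quadratic form $H(u)$ with $0\le H\le N$.*

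(b) *Both $S_sN$ and $J_{\mathsf{Id}}-J_{P_s}$ are $\lesssim e^{-\gamma st_-/8}N$.*

(c) $Q_{P_s}\ge sR_\pi(1+sR_\pi)^{-1}\ge sR_\pi/(1+st)$.

(d) *Suppose $t\le1$ and $\beta\le1/2$. Put $h=at^\beta$ and $m=a\,\mathbb E[\Theta;\Theta\le1/t]=(1+\beta)(a-h)/\beta$. Then*
$$(1-\delta)\,\mathbb EJ_{P_\Theta}=m\tilde J_U+O(hq)N .$$

**Proof:** (a) Normalize $N(u)=1$. We have $d\int|M\ell-\mathbf 1|^2dU\lesssim t$. Since mutual information is at most $\chi^2$-information, one message carries $O(t/d)$ information about the label. Mutual information is subadditive over conditionally independent observations, so Pinsker's inequality gives $\mathbb E|p-\nu|^2\lesssim st$. Also $\mathbb Ep=\nu$.

For fixed $\xi$, the vector $v$ is a polynomial in $p$ that equals $u$ at $p=\nu$. As functions of $p$, $H(v)$ has second derivatives $O(1)$, and
$$R(p,v)=d\int\frac{(v\cdot(M\ell-\mathbf 1))^2}{p\cdot M\ell}\,dU$$
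has second derivatives $O(t)$. Taylor's theorem gives $|S_sH-H|\lesssim st$ and $|S_sR-R|\lesssim st^2$. Integrate the latter using Lemma 1(a).

(b) We have $v_i=\sum_jp_ip_j(\xi_i-\xi_j)$ and $J_{\mathsf{Id}}-J_{P_s}=\mathbb E\sum_{i<j}p_ip_j(\xi_i-\xi_j)^2$. So it suffices to bound $\mathbb E\sqrt{p_ip_j}$ for $i\neq j$. This is at most the Hellinger affinity between the laws of $P_s$ under $i$ and $j$, which is
$$\exp\Big(-\frac{sd}2\int\big(\sqrt{(M\ell)_i}-\sqrt{(M\ell)_j}\big)^2dU\Big)\le e^{-\gamma st_-/8}.$$

(c) For a contrast $w$, use the linear score $X=\sum w\cdot M\ell$, summed over the messages. In the inner product of $N$,
$$\sum_iu_i\mathbb E[X\mid i]=s\langle u,R_\pi w\rangle,\qquad \operatorname{Var}_\pi X=s\langle w,R_\pi w\rangle+s^2\langle R_\pi w,R_\pi w\rangle .$$
Take $w=(1+sR_\pi)^{-1}u$. The second inequality uses $\|R_\pi\|\le t$.

(d) We have $\mathbb E[\Theta^2;\Theta\le1/t]\le3t^{\beta-1}$ and $\Pr[\Theta>1/t]=t^{1+\beta}$. Use (a) when $\Theta\le1/t$, and $J_{P_\Theta}\lesssim N$ otherwise. The total error is of order $(1-\delta)t^{1+\beta}=hq$. ∎

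### 4.2 Stability of fixed points

In case (S), let $\mathcal U$ be the set of channels invariant under permutations of the labels. These have $Q_U=qN$, and we set $N^\perp=0$. In case (G), let $\mathcal U$ be the set of all channels, and set $N^\perp(u)=N(u)-(u\cdot f)^2$. In both cases $\mathcal U$ is compact, convex and preserved by $T$, and $\tilde N^\perp\le(1-\gamma)^2N^\perp$.

In case (G), let $q^\perp$ be the norm of $Q_U$ on $\{u:u\cdot f=0\}$. There is $\eta_0=\eta_0(\gamma)>0$ such that
$$q^\perp\le\eta_0q\quad\Longrightarrow\quad t_-\gtrsim t\ \text{ and }\ \tilde Q_U\ge q\,(N/4-2N^\perp). \tag{3}$$
Indeed, $\sqrt{Q_U}$ is a seminorm, so $\sqrt{Q_U(\pi f)}\ge(1-\sqrt{\eta_0})\sqrt q$, where $\pi f$ is the coordinatewise product. Therefore
$$\sqrt{\tilde Q_U(u)/q}\ \ge\ (1-\sqrt{\eta_0})\,|u\cdot f|-\sqrt{\eta_0N^\perp(u)} .$$
Both conclusions follow for small $\eta_0$, the first because $|f_i-f_j|\ge\gamma$.

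Call a fixed point $W$ *stable* if $\|D_W^kN\|\to0$. By compactness, it suffices to find a form $F$ with $F>0$ and $D_WF<F$ whenever $u\ne0$.

**Lemma 3 (Stability).** *There is $\beta_0(\gamma)>0$ such that, for $\beta\le\beta_0$, $d>0$ and $\delta\in[0,1]$, every fixed point $W\in\mathcal U$ with $Q_W$ positive definite is stable.*

**Proof:** Write $J,Q,D$ for $J_W,Q_W,D_W$. If $\delta=1$ then $D=0$, so assume $\delta<1$. We split according to a small constant $t_0(\gamma)$, fixed at the end of Case 1.

*Case 1: $t\le t_0$.* Lemma 2(c) gives
$$Q\ge a\,\mathbb E[\Theta-\Theta^2t;\ \Theta\le1/t]\,\tilde Q\ge(m-3h)\tilde Q .$$
At an eigenvector with $uM=\pm\lambda u$ we have $\tilde Q(u)=Q(u)>0$. Hence $m\le1+3h$. On the other hand,
$$m/h=(1+\beta)(t^{-\beta}-1)/\beta\ge\log(1/t).$$
It follows that $h\le1/(\log(1/t_0)-3)$. By decreasing $t_0$ we can make $h$ as small as we wish, and ensure that $m(1-\gamma)^2\le1-\gamma$.

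Next we claim that, for some $\kappa_1(\gamma)>0$,
$$t_-\ge\kappa_1t,\qquad \tilde Q\ge\kappa_1qN-2qN^\perp. \tag{4}$$
In case (S) this is immediate. In case (G), Lemma 2(d) gives $q^\perp\le\delta+(1-\gamma)q^\perp+O(hq)$, so $q^\perp\le\delta/\gamma+O(hq)$. If $\delta\le\gamma\eta_0q/2$, then (3) applies once $t_0$ is small. Otherwise $Q\ge\delta N\gtrsim qN$, and (4) follows from (1).

Now we evaluate (2). Since $at\le h\sqrt{t_0}$, parts (a) and (d) of Lemma 2 give
$$(1-\delta)(1+\beta)J_{P_1}=(1+\beta)a\tilde J+O(\sqrt{t_0}\,hq)N,$$
$$(1-\delta)\beta\,\mathbb EJ_{P_\Theta}=(1+\beta)(a-h)\tilde J+O(\beta hq)N .$$
The terms $(1+\beta)a\tilde J$ cancel, leaving
$$J-DJ\ge h\tilde J-O\big((\beta+\sqrt{t_0})hq\big)N. \tag{5}$$

The right side can be negative in directions where $\tilde J$ is small. Those directions are damped by $M$. Using Lemma 2(a) for $s\le1/t$, and Lemma 2(b) with (4) for $s>1/t$, we get
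$$DN^\perp\le(1-\gamma)^2mN^\perp+O(a)\Big(t\int_1^{1/t}s^{-\beta}ds+\int_{1/t}^\infty s^{-1-\beta}e^{-\gamma\kappa_1st/8}ds\Big)N .$$
Thus $DN^\perp\le(1-\gamma)N^\perp+O(h)N$.

Put $F=J+\kappa qN^\perp$. Combining the last bound with (1), (4) and (5),
$$F-DF\ge hq\big(\gamma\kappa_1-O(\beta+\sqrt{t_0}+\kappa)\big)N+q(\kappa\gamma-2h)N^\perp .$$
None of the implied constants depends on $\kappa$ or $t_0$. Choose $\kappa$ small, then $t_0$ small enough that also $2h\le\kappa\gamma$, and then $\beta_0$ small. The right side is then positive, so $W$ is stable.

*Case 2: $t>t_0$.* Now $t_0$ is a fixed function of $\gamma$. We claim that
$$\delta J_{\mathsf{Id}}+(1-\delta)J_{P_1}\gtrsim N. \tag{6}$$
This is clear if $\delta\ge1/2$. Otherwise let $\mu>0$ be the least eigenvalue of $R_\pi$. Lemma 2(c) gives $Q\ge\frac12\mathbb E\big[\frac{\Theta\mu}{1+\Theta\mu}\big]N$. Since $d\lambda^2\ge t>t_0$, (1) then gives
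$$\mu\ge\frac{\gamma^2t_0}{2}\,\mathbb E\Big[\frac{\Theta\mu}{1+\Theta\mu}\Big].$$
If $\mu<1$, we divide by $\mu$ and restrict to $\Theta\le1/\mu$ to obtain
$$\frac{2}{\gamma^2t_0}\ge\frac{1-\mu^\beta}{2\beta}\ge\frac14\min\{\log(1/\mu),\,1/\beta\}.$$
For $\beta_0<\gamma^2t_0/8$, this forces $\mu\ge e^{-8/(\gamma^2t_0)}$. Now Lemma 2(c) at $s=1$ gives (6).

Since $\beta\,\mathbb EJ_{P_\Theta}\le\beta N/\gamma$, equations (2) and (6) give $DJ<J$ once $\beta_0$ is small. ∎

### 4.3 Counting fixed points

**Lemma 4 (Continuation).** *Let $\beta>0$, and let $W\in\mathcal U$ be a stable fixed point at seed density $\delta$. There is a ball around $W$ in $\mathcal U$ that contains exactly one fixed point for every $\delta'\in[0,1]$ near $\delta$. This fixed point tends to $W$ as $\delta'\to\delta$.*

**Proof:** Condition on $\Theta$ and on the number $j$ of messages. Both $TU$ and $D_UG$ are then given by integrals of continuous functions against $U^{\otimes j}$. By dominated convergence, they are jointly continuous in $(\delta,U,G)$.

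Choose $k$ with $\|D_W^kN\|<1/4$. By Lemma 1(b),
$$J_{T^kU'}-J_{T^kU}=\bar D_k\cdots\bar D_1(J_{U'}-J_U),$$
where $\bar D_j$ averages $D$ over the segment from $T^{j-1}U$ to $T^{j-1}U'$. These operators preserve order, so their product has norm $\|\bar D_k\cdots\bar D_1N\|$. By continuity, this is at most $1/2$ when $U,U'$ lie in a small closed ball around $W$ and $\delta'$ is near $\delta$.

For $\delta'$ closer still, $T^k$ maps the ball into itself. It therefore has a unique fixed point $W'$ there, and $W'\to W$ as $\delta'\to\delta$. The channel $TW'$ is also fixed by $T^k$, and eventually lies in the ball. Hence $TW'=W'$. ∎

**Proof of Theorem 2:** By Lemma 1(b), the forms of $T^k\mathsf 0$ increase, those of $T^k\mathsf{Id}$ decrease, and those of every $T^kU$ lie between them. By compactness and continuity, the two extreme sequences converge to fixed points in $\mathcal U$.

(a) For $\delta>0$, every fixed point has $Q\ge\delta N$. So every fixed point in $\mathcal U$ is stable, by Lemma 3. By Lemma 4 and compactness, their number is finite and locally constant in $\delta\in(0,1]$. At $\delta=1$ it equals one. So the two extreme limits coincide for every $\delta>0$.

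(b) Suppose that $W=\lim T^k\mathsf{Id}$ is not $\mathsf 0$. Here $t\le a=d\lambda^2\le\beta$. Hence $h\le\beta t^\beta$ and $m=b\lambda^2(1-t^\beta)\le1-t^\beta$. Lemma 2(d) gives $q\le(1-t^\beta+O(\beta)t^\beta)q$, which is false for small $\beta$.

(c) There is at most one stable fixed point in $\mathcal U$, because two would continue to small $\delta>0$ and contradict (a). Also, if $U$ is separating then $Q_{TU}$ is positive definite, by Lemma 2(b) for large $s$.

We now construct arbitrarily weak channels that $T$ improves. In case (G), let $\mathcal K$ consist of the channels with $Q_U(\pi f)=\eta$ whose trace on $\{u\cdot f=0\}$ is at most $\eta_0\eta$. In case (S), let $f$ be any normalized nontrivial eigenfunction, and let $\mathcal K=\{U\in\mathcal U:Q_U=\eta N\}$.

The set $\mathcal K$ is compact and convex, and its members are separating, by (3) in case (G). For small $\eta$ it is nonempty. In case (G) it contains the uniform law on $\mathbf 1\pm\sqrt\eta f$, and in case (S) it contains $\eta\,\mathsf{Id}+(1-\eta)\mathsf 0$.

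As $\eta\to0$, Lemma 2(d) gives $Q_{TU}=b\lambda^2\tilde Q_U+o(\eta)N$, uniformly on $\mathcal K$. So $\alpha(U)=\eta/Q_{TU}(\pi f)$ is less than one, and
$$U\mapsto\alpha(U)\,TU+(1-\alpha(U))\,\mathsf 0$$
maps $\mathcal K$ continuously into itself. The Schauder–Tychonoff theorem gives a fixed point $U_\eta$ of this map, and it satisfies $J_{U_\eta}\le J_{TU_\eta}$.

Thus $T^kU_\eta$ increases to a fixed point with positive definite $Q$. The limit $W$ of $T^k\mathsf{Id}$ dominates it. Both are stable by Lemma 3, so they are equal.

Finally, on a compact set of separating channels, $Q_{TU}$ is uniformly positive definite. So $J_{U_\eta}\le J_{TU}\le J_{\mathsf{Id}}$ for one small $\eta$, and the convergence follows. ∎

## 5 DCSBM-BP

The following algorithm computes $\hat p_x$, using a fixed radius $k$. Put $r=\lfloor\min\{n\delta_n/3,\log n\}\rfloor$, so that $r\to\infty$.

1. Find the ball of radius $k$ around $x$. If it is not a tree, or if $\delta=0$ and $b\lambda^2\le1$, output $\pi$.
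2. If $\delta>0$, give each node at distance $k$ the likelihood vector $\mathbf 1$, and go to step 5.
3. Delete the nodes at distance less than $k$. In the remaining graph, compute the path scores $X_v$ defined below from $r$ seeds. Round them to a fixed finite grid.
4. From $r$ other seeds, estimate the $\theta$-weighted law of the rounded score in each community. Use these laws to give each node at distance $k$ a likelihood vector ($\mathbf 1$ for an unseen score).
5. Work inward. If $y$ is a seed, set $\ell^y\propto e_{c(y)}$. Otherwise set $\ell^y_i\propto\prod_z(M\ell^z)_i$, over the children $z$ of $y$. Output $\hat p_x(i)\propto\pi_i\ell^x_i$.

**Normalized path scores**

Suppose $b\lambda^2>1$. In this section, constants may depend on all model parameters. Put $w=\theta\,1(\theta\le\Lambda)$, with $\Lambda$ so large that $b'=d\,\mathbb Ew^2/\bar\theta$ satisfies $b'\lambda^2>1$. Let $K=O(\log n)$ be even, with $(b'\lambda^2)^K\ge n$. With $A$ the adjacency matrix, define
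$$Y_{yz}=(A_{yz}-\rho_{yz})\,1(\theta_y,\theta_z\le\Lambda),\qquad Z(s,v)=\frac{n}{(b'\lambda)^K}\sum_{P}\chi_P\prod_{yz\in P}Y_{yz}.$$
The sum is over self-avoiding paths $P$ of length $K$ from $s$ to $v$ in the complete graph.

The factors $\chi_P$ make the sum computable. Color the nodes at random with $K+1$ colors. A given path receives all colors with probability $\zeta\ge e^{-K-1}$. Take $\lceil1/\zeta\rceil$ independent colorings, and let $\chi_P$ be $1/\zeta$ times the fraction in which $P$ receives all colors. Dynamic programming over sets of colors computes $Z$ in polynomial time. We have $\mathbb E\chi_P=1$ and $\mathbb E\chi_P\chi_{P'}\le2$, and vertex-disjoint paths have independent factors.

Let $\phi$ be the vector of orthonormal eigenfunctions whose eigenvalue has modulus $\lambda$. Then $M\phi=\pm\lambda\phi$, and the values $\phi(1),\dots,\phi(C)$ are distinct. For seeds $s_1,\dots,s_r$, put
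$$X_v=\frac1r\sum_{i=1}^r\phi(c(s_i))\,Z(s_i,v).$$

**Lemma 5 (Path scores).** *We have $\mathbb E|X_v|^2=O(1)$. The $\theta$-weighted average of $X_v$ over community $j$ converges in probability to $(\mathbb Ew/\bar\theta)\,\phi(j)$.*

**Proof:** For nodes of weight at most $\Lambda$, given labels and weights, $Y_{yz}$ has mean $\rho_{yz}(\omega_{c(y)c(z)}-1)$. Its second moment is at most $(1+O(1/n))\rho_{yz}\omega_{c(y)c(z)}$. Averaging along a path gives
$$\mathbb E\big[\phi(c(s))\,\theta_v1(c(v)=j)\,Z(s,v)\big]\to\mathbb Ew\cdot\pi_j\phi(j). \tag{7}$$

Consider two intersecting paths with $l$ shared edges. A *detour* is a stretch of the second path that has both ends on the first, but no edge or interior node on it. If there are $g$ detours, the union has $g-1$ more edges than nodes. There are at most $(K+1)^{O(g+1)}$ shapes with $g$ detours.

The union splits into $O(g+1)$ chains, each wholly shared or wholly unshared. Condition on the ends of the chains and average over their interiors. A chain of $i$ edges contributes $O((b'/n)^i)$ if shared, and $O((b'\lambda/n)^i)$ in absolute value if unshared. Suppose the two paths have $e$ distinct prescribed endpoints. Summing over the other nodes, one shape contributes at most
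$$O(1)^{g+1}\,n^{3-e-g}\,(b'\lambda^2)^{-l}$$
to the expected product of the two values of $Z$.

For $\mathbb EZ(s,v)^2$ we have $e=2$, and there are three cases.

* If $g=0$, the paths coincide and contribute $O(n(b'\lambda^2)^{-K})=O(1)$.
* If $g=1$, they share just an initial and a final segment. There are at most $l+1$ shapes for each $l$, so the sum is $O(1)$.
* The terms with $g\ge2$ total $o(1)$.

This proves the first claim.

For $e=4$, intersecting pairs total $o(1)$, and disjoint pairs factorize. So two variables as in (7) with four distinct endpoints have covariance $o(1)$. All other covariances are $O(1)$, by Cauchy–Schwarz. The average over $r$ seeds and all $v$ therefore has variance $O(1/r)+o(1)$, which proves the second claim. ∎

**Proof of Theorem 1:** The *risk* of an estimate $\hat p$ is $\mathbb E|\hat p-e_{c(x)}|^2$. Since $p_x$ is a conditional expectation,
$$\mathbb E|\hat p_x-p_x|^2=\operatorname{risk}(\hat p_x)-\operatorname{risk}(p_x).$$
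Let $\mathcal R(U)$ be the Bayes risk at the root of the tree when its children are observed through $U$. This is continuous in $U$. Let $B$ be the set of nodes at distance less than $k$ from $x$. Its size and its weights are tight.

*Lower bound on the risk.* Reveal all labels outside $B$. The posterior on $B$ is then the tree posterior, reweighted by the probabilities of the non-edges touching $B$.

With high probability $\max_z\theta_z=o(\sqrt n)$, and $\sum_z\theta_z\omega_{i\,c(z)}/(n\bar\theta)\to1$ for each $i$. So the non-edge factor is $(1+o(1))\exp(-d\sum_{y\in B}\theta_y)$, whatever the labels in $B$. Hence
$$\liminf_n\operatorname{risk}(p_x)\ge\mathcal R(T^{k-1}\mathsf{Id}).$$

*Upper bound when $\delta>0$.* By local convergence, the algorithm's risk tends to $\mathcal R(T^{k-1}\mathsf 0)$. By Theorem 2(a), the two bounds meet as $k\to\infty$.

*Upper bound when $\delta=0$.* If $b\lambda^2\le1$, Theorem 2(b) and the lower bound give $p_x\to\pi$. So let $b\lambda^2>1$.

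Condition on $B$, with its labels, weights and internal edges. The other nodes then have independent labels and weights, each with density $1+O((1+\theta)/n)$ relative to the original law. Since $\mathbb E\theta^2<\infty$, the remaining graph is within $o(1)$ in total variation of the model on $n-|B|$ nodes. So Lemma 5 applies to it.

Let $\hat U_j$ be the $\theta$-weighted empirical law of the rounded score in community $j$. Take the grid wide and fine enough. By Lemma 5 and Markov's inequality, with probability at least $1-\epsilon/4-o(1)$, the mean of each $\hat U_j$ lies within a small fixed distance of $(\mathbb Ew/\bar\theta)\phi(j)$. The channels on the grid with this property form a compact set. They are separating, because $M\phi=\pm\lambda\phi$ takes distinct values.

The edges from the last layer of $B$ to the remaining graph have not been used. Given that graph, a node $y$ in this layer therefore receives $\mathrm{Poisson}(d\theta_y)$ independent messages from $\hat U$, up to $o(1)$ in total variation.

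Step 4 estimates $\hat U$ consistently, since $r\to\infty$ and the alphabet is finite. Scores of vanishing frequency occur in the ball with vanishing probability, and BP is continuous in its inputs. So the algorithm's risk is $\mathbb E\,\mathcal R(T^{k-1}\hat U)+o(1)$.

By Theorem 2(c), this is within $\epsilon$ of the lower bound for large $k$ and $n$. Since $W$ is separating, $\mathcal R(W)<\mathcal R(\mathsf 0)$, so $p_x$ does not tend to $\pi$. ∎

## 6 Results on the Symmetric Model

The proof of Lemma 3 gives a very small value of $\tau_0-3$. For many weakly separated communities, the true range can be found.

**Theorem 3 (Critical exponent).** *Fix $\epsilon\in(0,1)$, $C\ge C_0(\epsilon)$ and $\tau>3$. Consider model (S), with $\lambda$ sufficiently small in terms of these.*

(a) *If $\tau\le3+(2-\epsilon)\log C/C$, the conclusions of Theorems 1 and 2 hold for all $d>0$ and $\delta>0$.*

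(b) *If $\tau\ge3+(2+\epsilon)\log C/C$, there are $d,\delta>0$ for which $\liminf_n\mathbb E|\hat p_x-p_x|^2$ is bounded away from zero, uniformly in the radius $k$.*

### 6.1 Below the critical exponent

**Proof of (a):** For $\delta>0$, smallness of $\beta$ was used only in Lemma 3. By (2), it suffices to show that
$$\Psi=(1+\beta)J_{P_1}-\beta\,\mathbb EJ_{P_\Theta}$$
is positive for $u\ne0$, for every $d$ and every $U\in\mathcal U\setminus\{\mathsf 0\}$. We compare with a Gaussian channel.

*The Gaussian channel.* Observe $\sqrt\sigma\,e_c$ plus standard Gaussian noise in $\mathbb R^C$, with $c$ uniform. Let $p$ be the posterior, and put $\Pi(\sigma)=\mathbb E|p|^2=\mathbb Ep_c$. At $\sigma=Cz$, this channel has $Q=g(z)N$, where $g=(C\Pi-1)/(C-1)\le\Pi$.

The standard formula for the derivative of the mean squared error in Gaussian noise gives
$$\Pi'=\mathbb E\operatorname{tr}\big[(\operatorname{diag}p-pp^T)^2\big]\le\Pi(1-\Pi).$$
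The inequality uses $\sum p_i^3\ge(\sum p_i^2)^2$ and Jensen's inequality. Solving it gives $g(z)\le(e^{Cz}-1)/C$, so $g(z)\le z+Cz^2$ for $z\le1/C$.

Put $t_*=(2-\epsilon/2)\log C/C$, and let $z\le t_*$. We have $\Pi=\mathbb E[L_1/\sum_j L_j]$, where the $\log L_j$ are independent Gaussians of variance $\sigma$. Their mean is $\sigma/2$ for $j=1$ and $-\sigma/2$ otherwise.

With $L=C^{1-\epsilon/8}$, we have $\Pr[L_1>L]\le C^{-\epsilon^2/256}$. For $j>1$, the variable $L_j1(L_j\le L)$ has mean $\Pr[L_1\le L]\ge3/4$ and variance at most $L$. By Chebyshev's inequality, $\sum_j L_j\ge C/2$ except with probability $O(L/C)$. Hence $g(z)=O(C^{-\epsilon^2/256})$, with an absolute constant.

Since $C^\beta\to1$, these two bounds give $\int_0^{t_*}(g(z)-z)^+z^{-2-\beta}dz=o(C/\log C)$ as $C\to\infty$. Using $g\le1$ beyond $t_*$, we get, for $0\le t\le t_*$ and large $C$,
$$\int_t^\infty\frac{g(z)-z}{z^{2+\beta}}\,dz\le o\Big(\frac{C}{\log C}\Big)+t_*^{-1-\beta}-\frac{t_*^{-\beta}}\beta\le-\frac\epsilon{5\beta}. \tag{8}$$

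It follows that
$$\beta\,\mathbb Eg(\Theta t)<(1+\beta)\frac t{1+t}\qquad\text{for all }t>0. \tag{9}$$
For $t\le t_*$, (8) bounds the left side by $(1+\beta)(t-\epsilon t^{1+\beta}/5)<(1+\beta)(t-t^2)$. For $t>t_*$, the left side is at most $\beta$, and $\beta<t$.

*Passing to the limit.* Now fix $C$ and $\beta$. Suppose that $\Psi(\nu,u)\le0$, with $N(u)=1$, along a sequence with $\lambda\to0$. Then $\nu\to\pi$ and $R(\nu,u)/t\to1$. We may assume that $t$ converges in $[0,\infty]$.

The log-likelihood vector of $P_s$ is a Poisson sum of increments of size $O(\lambda)$. If $st\to z\in(0,\infty)$, its covariance tends to $\Sigma=z(C\,I-\mathbf 1\mathbf 1^T)$. Under label $j$, the mean of its $i$th coordinate tends to $\Sigma_{ij}-\Sigma_{ii}/2$. By the central limit theorem, $P_s$ converges to the Gaussian channel, so $J_{P_s}(\nu,u)\to g(z)$.

If $t$ has a positive finite limit, Lemma 2(c) and (9) give $\liminf\Psi>0$. If $t\to\infty$, Lemma 2(c) gives $\Psi\to1$. If $t\to0$, use $\beta\,\mathbb E\Theta=1+\beta$ to write
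$$\Psi=(1+\beta)(J_{P_1}-R)-\beta\,\mathbb E[J_{P_\Theta}-\Theta R].$$
By Lemma 2(a), $|J_{P_s}-sR|=O(\min\{(st)^2,st\})$. So the first term is $O(t^2)$, and dominated convergence gives
$$t^{-1-\beta}\Psi\to-\beta(1+\beta)\int_0^\infty\frac{g(z)-z}{z^{2+\beta}}\,dz,$$
which is positive by (8). Each case is a contradiction. ∎

### 6.2 Above the critical exponent

**Proof of (b):** The average degree $\bar d=d\bar\theta$ satisfies $\bar d=b\,(1-(1+\beta)^{-2})$. For large $C$, we can therefore hold $b\lambda^2$ at a fixed value below one, with
$$\bar d\lambda^2(C-1)/4>\log C. \tag{10}$$

*BP fails.* At $\delta=0$, the fixed point $\mathsf 0$ is stable, since $D_{\mathsf 0}N=b\lambda^2N$. By Lemma 4, there are fixed points tending to $\mathsf 0$ as $\delta\to0$, and they dominate every $T^k\mathsf 0$. Hence $\sup_k\lim_n\mathbb E|\hat p_x-\pi|^2\to0$ as $\delta\to0$.

*The posterior succeeds.* Write $\omega=1\pm\lambda\psi$, where $\psi_{ij}=C\,1(i=j)-1$. Call a labeling $c'$ *balanced* if each class carries a fraction $1/C\pm n^{-1/3}$ of the total weight. The true labeling is balanced with high probability. With the same sign as in $\omega$, put
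$$H(c')=\pm\sum_{y<z}(A_{yz}-\rho_{yz})\,\psi_{c'(y)c'(z)} .$$
Let $\alpha_{ij}$ be the fraction of weight with $c=i$ and $c'=j$, and put $\Omega(c')=C^2\sum\alpha_{ij}^2-1$. Condition on typical labels and weights. Uniformly over balanced $c'$,
$$\mathbb EH(c')=\tfrac12\lambda\bar dn\,(\Omega(c')+o(1)),\qquad \operatorname{Var}H(c')\le\tfrac12(1+C\lambda)\,\bar dn\,(C-1+o(1)).$$

The truth has $\Omega=C-1+o(1)$, so with high probability $H(c)$ exceeds $(1-\eta)\lambda\bar dn(C-1)/2$. By Bernstein's inequality, a balanced $c'$ with $\Omega(c')\le\eta(C-1)$ reaches this level with probability at most
$$\exp\Big(-\frac{(1-2\eta)^2-o(1)}{1+O(C\lambda)}\cdot\frac{\bar d\lambda^2(C-1)}4\,n\Big).$$
By (10), this is $o(C^{-n})$ for small $\eta$ and $\lambda$. So a balanced maximizer $c'$ of $H$ has $\Omega(c')>\eta(C-1)$ with high probability.

For any $\delta>0$, the seeds estimate $\alpha$ consistently. The prediction $(C\alpha_{i\,c'(x)})_i$ then improves the $\theta$-weighted average squared error over $\pi$ by $\Omega(c')/C-o(1)\ge\eta/2-o(1)$. The weights are observed, so the posterior does at least as well:
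$$\liminf_n\mathbb E\big[\theta_x|p_x-\pi|^2\big]\ge\bar\theta\eta/2 .$$
Since $\mathbb E\theta^2<\infty$, Cauchy–Schwarz bounds $\liminf_n\mathbb E|p_x-\pi|^2$ below, independently of $\delta$. Taking $\delta$ small completes the proof. ∎

## 7 Conclusion and Continuation

Degree correction was introduced to make block models realistic, and it also changes what can be computed. For power-law exponents just above 3, path counting followed by BP matches the exact posterior at every signal strength. Theorem 3 shows that the range of exponents must depend on the number of communities.

Several cases remain open. Exactly hierarchical block matrices are not covered, because their hubs can learn different parts of a label at very different degrees, and (4) fails. The proof also uses the exact Pareto law and equal expected degrees across communities. Finally, when $\delta=0$ the algorithm uses the weights, and a number of seeds that grows, however slowly.
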